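# The Price of Missing Masks: Learning to Ignore the Background from Labels Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether class labels alone can teach a classifier to ignore image backgrounds. The position and shape of the object vary between images and are never revealed, and a test-time attacker may rewrite everything outside the object. We prove that, if objects occur in diverse contexts, any classifier with clean error $\varepsilon$ can be converted into one with error $O(\sqrt{N\varepsilon})$ under this attack. Here $N$ is a combinatorial parameter of the family of possible object shapes. Unless the shapes are nested, the square root is necessary, and $N$ is the right coefficient up to a factor of the number $d$ of patches.

For independent patches and VC dimension $v$, robust error $\eta$ costs $\Theta(d^{3/2}v/\eta^2)$ labels when objects are boxes, and $e^{\Theta(d^{1/3})}v/\eta^2$ when they are convex. For arbitrary objects of $s$ patches it costs $(3+2\sqrt2)^{s-O(\log s)}v/\eta^2$ as $\eta\to0$, whatever the image size. We also give a cut-and-paste algorithm that runs in polynomial time for boxes and for fixed $s$.

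## 1 Introduction

A classifier that has learned the salient part of an image should not change its answer when the rest is altered. Miklautz et al. [1] make this a test. They train their method, H-SPLID, on clean labeled images, and then attack the background using segmentation masks that the learner never saw. They credit the resulting robustness to compression of the representation. They also note that it requires objects to appear in varied contexts. Their theorem, however, concerns small perturbations and does not distinguish object from background. This leaves open whether labels carry enough information to pass the test, and how many are needed.

A small example shows that accuracy and compression do not suffice. An image has three independent patches. Each shows a 1 with probability $1/2$, a smudge with tiny probability $\delta$, and a 0 otherwise. Smudges count as 0, and the label is the majority. When the first two patches agree, the third is background.

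Consider a network that reads the third patch first. It answers 0 on a smudge, and otherwise computes the majority, reading only the patches it needs. Its clean error is $\delta/4$, and it reads fewer patches on average than the true masks contain. It keeps one bit, whose Hilbert–Schmidt Independence Criterion (HSIC) with the input is within $O(\delta)$ of that of the true label for bounded kernels. Yet painting a smudge on the background fools it on a quarter of all images.

We show that every accurate classifier can be repaired, although the attacker may control almost all patches and the defender does not know which ones are intact. Our contributions are:

- **A conversion theorem.** Under a diversity assumption, clean error $\varepsilon$ yields robust error $O(\sqrt{N\varepsilon})$ for all admissible masks simultaneously. Neither the number of classes nor the number of patch values enters the bound (Theorem 3.2).
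- **Lower bounds.** We determine the label complexity up to constants for boxes, up to the constant in the exponent for convex objects, and with the exact exponential base, as $\eta\to0$, for objects of $s$ patches (Theorems 3.4 and 4.1).
- **An algorithm.** For independent patches, the repair needs only unlabeled images and black-box calls to the original classifier (Theorem 3.5).

## 2 Related Work

**Salient Feature Learning.** Xiao et al. [3] document the reliance of image classifiers on backgrounds. HBaR [2] and H-SPLID [1] penalize HSIC and state bounds on the sensitivity to small perturbations. We do not use these bounds. The proof in [1] bounds the expected norm of a gradient by the entries of its expectation, which is not valid in general. Testing an explanation by resampling the other features is the idea behind anchors [4], and our algorithm builds on it.

**Unknown Perturbation Sets.** The closest learning-theoretic work is by Montasser, Hanneke and Srebro [5]. They learn against an unknown perturbation set using an attack oracle, and ask which other forms of access suffice. Lechner, Pathak and Urner [6] study a known class of perturbation types, including models with oracles and abstention. Our learner never sees an attack and never abstains. Black-box conversions are known for small Euclidean perturbations [7] and small adversarial patches [8], where the perturbation set is given.

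**Conflict Graphs and Set Pairs.** Describing optimal robust error by matchings and vertex covers is standard [9, 10]. Our task is to bound such a matching by the clean error. The parameter $N$ is a variant of the set-pair systems of Bollobás [11]; see [12] for another variant with overlapping pairs. We bound it by random coloring, following Tuza [13]. The dual BKR inequality [14] and the removal lemma for Kneser graphs [15] concern pairs with disjoint supports. Our objects may overlap, and the attacker can make them agree exactly on the overlap.

## 3 Methodology

### 3.1 Problem Setup

An image is a point $x\in\Omega_1\times\dots\times\Omega_d$ drawn from a distribution $\mu$. The patch alphabets $\Omega_i$ are finite but arbitrarily large, and the label set $\mathcal Y$ has $k$ elements. For $S\subseteq[d]$, write $[x_S]=\{z:z_S=x_S\}$ and $\mu(x_S)=\mu([x_S])$.

The learner knows a nonempty family $\mathcal M\subseteq2^{[d]}$ of possible masks, such as all boxes. An **annotation** $a=(c,T)$ gives each image a label $c(x)$ and a mask $T(x)\in\mathcal M\cup\{\bot\}$, where $\bot$ means that the image has no designated object. Changing the background changes neither the label nor the mask:

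$$
T(x)\ne\bot,\quad z\in[x_{T(x)}]\quad\Longrightarrow\quad c(z)=c(x),\quad T(z)=T(x). \tag{1}
$$

Examples include the two-digit task of [1], pointer value retrieval [22], and any rule that inspects patches adaptively, with $T(x)$ the set inspected.

The **robust error** of a classifier $h$ is

$$
R_a(h)=\mu\big\{x:\ T(x)\neq\bot\ \text{ and }\ h(z)\ne c(x)\text{ for some }z\in[x_{T(x)}]\big\}.
$$

If every image has a mask, this is the usual adversarial error under unrestricted background attacks. Masks are unavailable both in training and at test time.

### 3.2 Diverse Contexts and Competing Masks

**Assumption 3.1 (Diverse Contexts).** There is $\Gamma\ge1$ such that, for all $T,T'\in\mathcal M$, $U\subseteq T$, $S\subseteq T'\setminus T$ and all $x$,

$$
\mu(x_{T\cup S})\,\mu(x_U)\ \ge\ \Gamma^{-1}\mu(x_T)\,\mu(x_{U\cup S}).
$$

In conditional form, $\mu(x_S\mid x_T)\ge\mu(x_S\mid x_U)/\Gamma$. Seeing more of an object makes a piece of background at most $\Gamma$ times less likely.

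Product distributions have $\Gamma=1$. Long-range dependence is also allowed. Suppose that patches are independent given a hidden scene, that the probability of each patch value varies between scenes by a factor of at most $\gamma$, and that masks have at most $s$ patches. Bayes' rule then gives $\Gamma\le\gamma^s$ for every $d$.

Some such assumption is necessary. Let $x_1,x_2$ be uniform bits that differ with probability $1/(2\Gamma)$. The annotations $(x_1,\{1\})$ and $(x_2,\{2\})$ rarely disagree on the label, but every classifier has robust error at least $1/2$ for one of them.

The second ingredient counts the ways in which two masks can compete. A **set-pair system** in $\mathcal M$ is a list of pairs $(T_\alpha,T'_\alpha)\in\mathcal M^2$, with overlaps $U_\alpha=T_\alpha\cap T'_\alpha$, such that

$$
T_\alpha\cap T'_\beta\ \neq\ U_\alpha\cap U_\beta\qquad\text{for all }\alpha\ne\beta. \tag{2}
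$$

The left side always contains the right side. The **Bollobás number** $N=N(\mathcal M)$ is the largest length of such a list. We have $1\le N\le|\mathcal M|^2$. If $T,T'\in\mathcal M$ are incomparable, the pairs $(T,T')$ and $(T',T)$ show that $N\ge2$.

### 3.3 The Cut-and-Paste Algorithm

A **split** is an ordered pair $(I,I')$ of disjoint subsets of $[d]$. It **separates** $(T,T')$ if

$$
T\setminus T'\subseteq I,\qquad T'\setminus T\subseteq I',\qquad (T\cap T')\cap(I\cup I')=\emptyset .
$$

Fix a list of $J$ splits that is closed under swapping $I$ and $I'$ and separates every pair in $\mathcal M^2$. One can always take $J\le|\mathcal M|^2$, and Section 4 gives shorter lists.

The algorithm takes a classifier $g$, a tolerance $\theta$, and independent unlabeled images $\omega,X^1,\dots,X^t,\tilde X^1,\dots,\tilde X^t$. Given an image $e$ and a split $(I,I')$, let $e^{jl}$ be $e$ with the patches in $I$ copied from $X^j$ and those in $I'$ copied from $\tilde X^l$. Call $j$ *stable for $y$* if $g(e^{jl})\ne y$ for at most $2\theta t$ indices $l$. The split **supports $y$ at $e$** if more than $8\theta t$ indices $j$ are stable for $y$.

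A test image $z$ is classified in two steps.

**(a) Test each explanation.** For every $T\in\mathcal M$, paste $z_T$ onto $\omega$ to obtain an image $e$. Accept $(T,y)$ if every listed split with $T\cap I'=\emptyset$ supports $y$ at $e$.

**(b) Predict.** Output the label of the first accepted pair, or a default label if there is none.

The test overwrites the part of the candidate object that lies in $I$. It thus asks whether many alternatives to that part would also force the label. A rare pattern on which $g$ is confidently wrong, such as the smudge above, does not help the attacker pass.

### 3.4 Theoretical Guarantees

**Theorem 3.2 (From Accuracy to Background Robustness).** *Let Assumption 3.1 hold. For every classifier $g$ and every $\varepsilon>0$ there is a classifier $h$, depending only on $g,\mu,\mathcal M$ and $\varepsilon$, such that*

$$
R_a(h)\ \le\ 6\,\Gamma\sqrt{N(\mathcal M)\,\varepsilon}
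$$

*for every annotation $a=(c,T)$ with $\mu(g\neq c)\le\varepsilon$.*

The proof is in Appendix B. Nothing is assumed about $g$ except its clean error. Intuitively, if no single $h$ serves all plausible annotations, then objects of substantial mass $V$ can be matched into pairs that fit in one image but carry different labels. Among any $N+1$ such pairs, two can be recombined across pairs. Diversity makes these combinations appear in clean data with probability of order $V^2/(\Gamma^2N)$, and $g$ cannot agree with both labels there.

For independent patches, we can drop the requirement that the mask be unaffected by the background. This covers images with several sufficient explanations.

**Proposition 3.3 (Ambiguous Masks).** *Let $\mu$ be a product distribution, and omit $T(z)=T(x)$ from (1). Then Theorem 3.2 holds with $\Gamma$ replaced by*

$$
\tau=\max_{T,T'\in\mathcal M}\big|\{S\cap(T\cup T'):S\in\mathcal M\}\big|.
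$$

*In particular, masks of at most $s$ patches give $R_a(h)\le6\cdot10^s\sqrt\varepsilon$ for every $d$.*

We next count labels. Consider a product distribution $\mu$ and a binary class $\mathcal C$ of VC dimension at most $v\ge1$, both known to the learner. The learner receives $n$ independent pairs $(X,c(X))$. It must achieve $R_a\le\eta$ with probability $0.95$ for every annotation $a=(c,T)$ with $c\in\mathcal C$. Let $n(\mathcal M,v,\eta)$ be the least $n$ that suffices for all alphabets, all such $\mu$ and all such $\mathcal C$. Throughout, $C$ denotes an absolute constant.

**Theorem 3.4 (Label Complexity).** *For every $\mathcal M$ and $0<\eta<1$,*

$$
n(\mathcal M,v,\eta)\le C\,N(\mathcal M)\,\frac{v}{\eta^2}.
$$

*If $\mathcal M$ is not totally ordered by inclusion, then for all $\eta\le\eta_0(\mathcal M)$,*

$$
n(\mathcal M,1,\eta)\ge\frac{N(\mathcal M)}{C\,d\,\eta^2}.
$$

The upper bound extends to all distributions satisfying Assumption 3.1, with an extra factor $\Gamma^2$. The proof is in Appendix D.

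Finally, the algorithm needs no description of $\mu$, and it allows continuous alphabets with measurable $g,c,T$.

**Theorem 3.5 (Algorithmic Guarantee).** *Let $\mu$ be a product distribution, and let $a=(c,T)$ be an annotation with $\mu(g\ne c)\le\varepsilon\le1$. Set $\theta=\sqrt{\varepsilon/(11k)}$ and $t=\lceil C\theta^{-2}\log(2Jk/\theta)\rceil$. The classifier $h$ of Section 3.3 satisfies*

$$
\mathbb E\,R_a(h)\le7J\sqrt{k\varepsilon}
$$

*and makes at most $|\mathcal M|Jt^2$ calls to $g$ per prediction.*

The expectation is over the unlabeled images. Once they are drawn, $h$ is deterministic, and the attacker may know both them and $g$. The proof is in Appendix F.

## 4 Three Families of Objects

For boxes and convex objects, the patches form an $m\times m$ grid, with $d=m^2$ larger than an absolute constant. Boxes are axis-parallel, and a convex mask is the intersection of the grid with a convex set. For sparse objects we assume $s\ge2$ and $d\ge2s$.

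**Theorem 4.1 (The Price of Missing Masks).** *For all $v\ge1$ and $\eta\le2^{-15}$, the ratio $n(\mathcal M,v,\eta)\,\eta^2/v$ satisfies the bounds below. The last column gives the length of a list of splits for Theorem 3.5.*

| Masks | Lower bound | Upper bound | $J$ |
|---|---|---|---|
| Boxes | $\Omega(d^{3/2})$ | $O(d^{3/2})$ | $16d^2$ |
| Convex sets | $e^{\Omega(d^{1/3})}$ | $e^{O(d^{1/3})}$ | $e^{O(d^{1/3})}$ |
| At most $s$ patches | $\Omega(2^s)$ | $O((3+2\sqrt2)^s)$ | $O((3+2\sqrt2)^s s\log d)$ |

*In the last row, the lower bound improves to $\Omega(s^{-3/2}(3+2\sqrt2)^s)$ for $\eta\le\eta_0(s)$.*

The proof is in Appendix E. Each lower bound uses a known list of only $2^v$ annotations. A learner that also saw the training masks could return the label function of any listed annotation that fits the sample. By a union bound, it would need only $O(v/\eta)$ examples. For boxes, withholding the masks can therefore multiply the number of examples by a factor of order $d^{3/2}/\eta$.

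The cost depends strongly on shape. It is polynomial for boxes of any area and superpolynomial for convex objects. For sparse objects it does not depend on how much background the attacker controls.

## 5 Limitations & Conclusion

**Limitations.** Condition (1) excludes tasks in which painting a second object changes the true label. For natural images at pixel resolution, $\Gamma$ may be very large, so the model is better suited to coarse patches or tokens. Theorem 3.2 uses knowledge of $\mu$ and is not computationally efficient. The algorithm assumes independent patches and has a larger coefficient. The general lower bound loses a factor $d$ and holds only for small $\eta$. We report no experiments.

**Conclusion.** When contexts are diverse, labels contain enough information to make a classifier ignore the background, even under unrestricted attacks. The cost is a square root in the error and a combinatorial factor determined by the possible object shapes. It remains open whether a training objective, such as that of H-SPLID, can reach these bounds without a separate decoding step.

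## A Technical Preliminaries

**Objects.** An *object* is a triple $q=(T,x_T,y)$ with $T\in\mathcal M$, $y\in\mathcal Y$ and $\mu(x_T)>0$. When taking measures or intersections, we identify $q$ with $[x_T]$. Two objects *conflict* if they intersect and have different labels. A classifier *keeps* $q$ if it equals $y$ on all of $[x_T]$, and *loses* $q$ otherwise. No classifier keeps two conflicting objects.

Let $w_a(q)$ be the probability that $(T(X),X_{T(X)},c(X))=q$. Then

$$
R_a(h)=\sum_{q\text{ lost by }h}w_a(q).
$$

By (1), the objects with $w_a(q)>0$ are pairwise disjoint and satisfy $w_a(q)=\mu(q)$.

**Cited results.** Besides the minimax theorem, linear programming duality and Hoeffding's inequality, we use the following.

- **(F1)** [16] If a finite graph has independence number at most $N$, then all nonnegative vertex weights $\xi$ satisfy
$$\sum_\alpha\xi_\alpha^2+2\sum_{\{\alpha,\beta\}\text{ an edge}}\xi_\alpha\xi_\beta\ \ge\ \frac1N\Big(\sum_\alpha\xi_\alpha\Big)^2.$$
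- **(F2)** [17] In the realizable case, $Cv/\varepsilon$ examples suffice to learn a binary class of VC dimension at most $v$ to error $\varepsilon$ with probability $0.95$.
- **(F3)** [18, 19] The $m\times m$ grid contains $e^{O(m^{2/3})}$ convex lattice polygons, and one of them has $\Omega(m^{2/3})$ vertices.
- **(F4)** [20] The central Delannoy numbers satisfy
$$\sum_{u=0}^K\frac{(2K-u)!}{u!\,(K-u)!^2}=\Theta\big(K^{-1/2}(3+2\sqrt2)^K\big).$$

## B Proof of Theorem 3.2

**Step 1. Reduction to a matching.** Let $\mathcal A$ be the finite, nonempty set of annotations whose labels differ from $g$ with probability at most $\varepsilon$. A *cover* is a function $\phi$ from objects to $[0,1]$ with $\phi(q)+\phi(q')\ge1$ whenever $q$ and $q'$ conflict. Set

$$
V=\min_{\phi}\max_{a\in\mathcal A}\sum_qw_a(q)\phi(q).
$$

For an optimal $\phi$, no two objects with $\phi<1/2$ conflict. Hence some classifier $h$ keeps all of them, and $R_a(h)\le2V$ for every $a\in\mathcal A$. It remains to bound $V$.

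By the minimax theorem, there is a random $a\in\mathcal A$ such that $V=\min_\phi\sum_qw(q)\phi(q)$, where $w=\mathbb E\,w_a$. The constraint $\phi\le1$ does not affect this minimum. By duality, there are weights $f_\alpha\ge0$ on the conflicting pairs $\alpha$ with

$$
\sum_\alpha f_\alpha=V,\qquad \sum_{\alpha\ni q}f_\alpha\le w(q)\quad\text{for every }q. \tag{3}
$$

A uniformly random partition $\mathcal Y=\mathcal Y_1\sqcup\mathcal Y_2$ separates the two labels of each pair with probability $1/2$. Fix a partition that separates pairs of total weight at least $V/2$, and discard the other pairs.

Write each remaining pair as $\alpha=(q_\alpha,q'_\alpha)$, with labels in $\mathcal Y_1$ and $\mathcal Y_2$ respectively, and with masks $T_\alpha,T'_\alpha$. The two objects prescribe the same pattern on $U_\alpha=T_\alpha\cap T'_\alpha$. Let $u_\alpha$ be the set of images with that pattern. For events of positive probability, put $\kappa(A,B)=\mu(A\cap B)/(\mu(A)\mu(B))$. We will bound

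$$
F=\sum_{\alpha,\beta}f_\alpha f_\beta\,\kappa(q_\alpha,q'_\beta)
$$

from both sides.

**Step 2. Clean accuracy bounds $F$ from above.** Let $a'$ be an independent copy of $a$, and let $c,c'$ be their label functions. Let $Q_i$ be the set of objects with labels in $\mathcal Y_i$. By (3),

$$
F\le\mathbb E\,G(a,a'),\qquad G(a,a')=\sum_{q\in Q_1,\,q'\in Q_2}w_a(q)\,w_{a'}(q')\,\kappa(q,q').
$$

The nonzero terms of $G$ equal $\mu(q\cap q')$, and these intersections are disjoint. Therefore

$$
G(a,a')\le\mu(c\in\mathcal Y_1,\ c'\in\mathcal Y_2). \tag{4}
$$

By symmetry between $a$ and $a'$, the right side has expectation at most $\frac12\mathbb E\,\mu(c\ne c')\le\varepsilon$. Thus $F\le\varepsilon$.

**Step 3. Recombining two pairs.** Write $\alpha\to\beta$ if $T_\alpha\cap T'_\beta=U_\alpha\cap U_\beta$. In particular, $\alpha\to\alpha$. We claim that

$$
\alpha\to\beta\quad\Longrightarrow\quad\kappa(q_\alpha,q'_\beta)\ge\Gamma^{-2}\kappa(u_\alpha,u_\beta). \tag{5}
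$$

We may assume $u_\alpha\cap u_\beta\neq\emptyset$. Then $q_\alpha$ and $q'_\beta$ agree on $T_\alpha\cap T'_\beta$, so some image $x$ lies in both.

Apply Assumption 3.1 with $T=T_\alpha$, $U=U_\alpha$ and $S=U_\beta\setminus T_\alpha$. Since $U_\beta\cap T_\alpha\subseteq U_\alpha$, we have $U\cup S=U_\alpha\cup U_\beta$, and so

$$
\mu(x_{T_\alpha\cup U_\beta})\ge\Gamma^{-1}\frac{\mu(q_\alpha)}{\mu(u_\alpha)}\,\mu(u_\alpha\cap u_\beta).
$$

Apply it again with $T=T'_\beta$, $U=U_\beta$ and $S=T_\alpha\setminus T'_\beta$. Now $U\cup S=T_\alpha\cup U_\beta$, and so

$$
\mu(q_\alpha\cap q'_\beta)\ge\Gamma^{-1}\frac{\mu(q'_\beta)}{\mu(u_\beta)}\,\mu(x_{T_\alpha\cup U_\beta}).
$$

Combining these two inequalities gives (5).

**Step 4. The Bollobás number bounds $F$ from below.** Join distinct $\alpha,\beta$ by an edge if $\alpha\to\beta$ or $\beta\to\alpha$. The masks of an independent set satisfy (2), so this graph has independence number at most $N$.

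Draw one image $Z\sim\mu$, and give vertex $\alpha$ the weight

$$
\xi_\alpha=\frac{f_\alpha\,\mathbf 1[Z\in u_\alpha]}{\mu(u_\alpha)}.
$$

Then $\mathbb E\,\xi_\alpha=f_\alpha$ and $\mathbb E\,\xi_\alpha\xi_\beta=f_\alpha f_\beta\,\kappa(u_\alpha,u_\beta)$. By (5), (F1) and Jensen's inequality,

$$
\Gamma^2F\ \ge\ \mathbb E\sum_{\alpha\to\beta}\xi_\alpha\xi_\beta\ \ge\ \frac1{2N}\,\mathbb E\Big(\sum_\alpha\xi_\alpha\Big)^2\ \ge\ \frac{V^2}{8N}.
$$

Together with Step 2, this gives $R_a(h)\le2V\le\Gamma\sqrt{32N\varepsilon}\le6\Gamma\sqrt{N\varepsilon}$. ∎

## C Proof of Proposition 3.3

The condition $T(z)=T(x)$ was used only to obtain (4). Steps 3 and 4 now have $\Gamma=1$, so it suffices to prove (4) with an extra factor $\tau^2$. We use a planting calculation of the kind found in [21]. Define

$$
D=\sum_{q\in Q_1}\frac{w_a(q)}{\mu(q)}\mathbf 1_q,\qquad D'=\sum_{q'\in Q_2}\frac{w_{a'}(q')}{\mu(q')}\mathbf 1_{q'}.
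$$

Let $S$ be a union of two masks, and let $\mu(x_S)>0$. Group the objects $q$ by the intersection $S'$ of their mask with $S$. There are at most $\tau$ groups.

By independence, $\kappa(q,[x_S])$ equals $1/\mu(x_{S'})$ if $q$ agrees with $x$ on $S'$, and equals $0$ otherwise. Within one group, the weights $w_a(q)$ of the agreeing objects are probabilities of disjoint subsets of $[x_{S'}]$. Each group therefore contributes at most 1 to $\mathbb E[D\mid x_S]$. Hence $\mathbb E[D\mid x_S]\le\tau$, and likewise for $D'$.

The function $(b,b')\mapsto1/(bb')$ is convex on the positive quadrant. Summing over the nonzero terms of $G$ and applying Jensen's inequality, we get

$$
\mu(DD'>0)=\sum_{q,q'}w_a(q)\,w_{a'}(q')\,\kappa(q,q')\ \mathbb E\Big[\frac1{DD'}\,\Big|\,q\cap q'\Big]\ \ge\ \frac{G(a,a')}{\tau^2}.
$$

Wherever $DD'>0$, we have $c\in\mathcal Y_1$ and $c'\in\mathcal Y_2$. This proves the required version of (4).

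For masks of at most $s$ patches, $\tau\le4^s$, and Appendix E.1 shows that $\sqrt N\le(1+\sqrt2)^s$. The product is at most $10^s$. ∎

## D Proof of Theorem 3.4

For the upper bound, apply (F2) with $\varepsilon=\eta^2/(36\Gamma^2N)$, and then apply Theorem 3.2. All our lower bounds use the following construction.

### D.1 Gadgets

A **gadget** consists of a product distribution $\mu$, mask pairs $(T_\alpha,T'_\alpha)$ for $\alpha\in[\ell]$, and events $W_\alpha,F_\alpha,F'_\alpha$. These events depend only on the patches in

$$
U_\alpha=T_\alpha\cap T'_\alpha,\qquad P_\alpha=T_\alpha\setminus T'_\alpha,\qquad P'_\alpha=T'_\alpha\setminus T_\alpha,
$$

respectively. Put $A_\alpha=W_\alpha\cap F_\alpha$ and $B_\alpha=W_\alpha\cap F'_\alpha$. We require that $\mu(F_\alpha)=r$ for all $\alpha$, and that

$$
A_\alpha\cap A_\beta=A_\alpha\cap B_\beta=\emptyset\qquad(\alpha\ne\beta).
$$

Let $M=\sum_\alpha\mu(W_\alpha)$, and let $g$ be the indicator of $\bigcup_\alpha A_\alpha$. The gadget is **balanced** if, in addition, $\mu(F'_\alpha)=r$, the sets $B_\alpha$ are pairwise disjoint, and all of $U_\alpha,P_\alpha,P'_\alpha$ are nonempty.

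Divide $A_\alpha$ into objects with mask $T_\alpha$ and label 1. Divide $B_\alpha$ into objects with mask $T'_\alpha$ and label 0. An $A_\alpha$-object conflicts with every $B_\alpha$-object that has the same pattern on $U_\alpha$. Hence:

**(∗)** *For each pattern on $U_\alpha$ that satisfies $W_\alpha$, any classifier loses all $A_\alpha$-objects or all $B_\alpha$-objects with that pattern.*

We may attach further independent finite tags to the patches. This preserves the product structure and the gadget.

**Lemma D.1.** *A balanced gadget with parameters $M$ and $r_0$ implies $n(\mathcal M,v,\eta)\ge Mv/(128\eta^2)$ for all $\eta\le Mr_0/8$.*

*Proof.* Attach a random flag to every patch. Require the flag at one chosen patch of $P_\alpha$ in $F_\alpha$, and at one chosen patch of $P'_\alpha$ in $F'_\alpha$. Choose the flag probability so that $r=8\eta/M$. Also attach a uniform tag in $[v]$ to every patch. The *address* of an image in $A_\alpha\cup B_\alpha$ is its tag at one chosen patch of $U_\alpha$.

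For $\sigma\in\{0,1\}^v$, define an annotation $a_\sigma$ as follows. At address $j$, it contains all $A$-objects if $\sigma_j=1$, and all $B$-objects if $\sigma_j=0$. All remaining images have no mask and have label $g(x)$. The chosen objects are disjoint, so (1) holds, and their total mass is $Mr$.

The bit $\sigma_j$ affects the labels only on the set $E_j$ of images in $\bigcup_\alpha(A_\alpha\cap B_\alpha)$ with address $j$. This set has mass $Mr^2/v$. The $2^v$ label functions form a class of VC dimension $v$.

Let $L_j^1(h)$ and $L_j^0(h)$ be the masses of the $A$-objects and $B$-objects with address $j$ that $h$ loses. Then $R_{a_\sigma}(h)=\sum_jL_j^{\sigma_j}(h)$, and (∗) gives $L^0_j(h)+L^1_j(h)\ge Mr/v$.

Draw $\sigma$ uniformly, and suppose $n\le v/(2Mr^2)=Mv/(128\eta^2)$. With probability at least $1/2$, the sample misses $E_j$. On that event, the learner's output is independent of $\sigma_j$. Summing over $j$ gives $\mathbb E R\ge Mr/4$. Since $R\le Mr$, we obtain $\Pr(R>Mr/8)\ge1/7$. As $Mr/8=\eta$, the learner fails for some $\sigma$. ∎

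### D.2 A gadget from a set-pair system

Take a set-pair system of length $\ell$ in which one patch belongs to every $P_\alpha$. Let each patch be blank or show one of $2\ell$ colors, named $\alpha$ and $\alpha'$ for $\alpha\in[\ell]$. Color $\alpha$ has probability $r^{1/|P_\alpha|}$, and color $\alpha'$ has a positive probability to be chosen. We keep all color probabilities at most $1/(4\ell d)$, which is possible for small $r$.

Let $W_\alpha$ say that $U_\alpha$ is blank, let $F_\alpha$ say that all of $P_\alpha$ has color $\alpha$, and let $F'_\alpha$ say that all of $P'_\alpha$ has color $\alpha'$. Then $\mu(F_\alpha)=r$ and $\mu(W_\alpha)\ge1/2$, so $\ell/2\le M\le\ell$.

The common patch makes the sets $A_\alpha$ disjoint. For $\alpha\ne\beta$, condition (2) supplies a patch in $T_\alpha\cap T'_\beta$ outside $U_\alpha\cap U_\beta$. The events $A_\alpha$ and $B_\beta$ demand different values at this patch, so they are disjoint. We have a gadget.

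### D.3 The general lower bound

Take a set-pair system of length $N\ge2$. By (2), none of its masks is empty, and at most one pair has $T_\alpha=T'_\alpha$. Condition (2) is preserved by swapping the two masks in all pairs at once. By pigeonholing, we may therefore pass to $\ell\ge(N-1)/(2d)\ge N/(4d)$ pairs whose sets $P_\alpha$ share a patch.

Use the gadget of D.2, with $r=16\eta/\ell$ and with probability $1/(4\ell d)$ for each color $\alpha'$. For small $\eta$, we have $\mu(B_\alpha)\ge\frac12(4\ell d)^{-d}\ge Mr$. Using a uniform tag on one patch of $T'_\alpha$, divide $B_\alpha$ into pieces of equal mass between $Mr$ and $2Mr$.

Draw an annotation as follows. With probability $1/2$, take all $A$-objects. Otherwise choose $\alpha$ with probability $\mu(W_\alpha)/M$, and take the objects in a uniformly random piece of $B_\alpha$. All remaining images have no mask and have label $g(x)$.

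In the first case the labels equal $g$. In the second they differ from $g$ only on the intersection of the piece with $A_\alpha$, which has mass at most $2Mr^2$. These intersections are pairwise disjoint, so the label class has VC dimension 1.

Fix a classifier $h$. Let $p_\alpha$ be the conditional probability, given $W_\alpha$, of the patterns on $U_\alpha$ for which $h$ loses all $B_\alpha$-objects. By (∗),

$$
\mathbb E_aR_a(h)\ \ge\ \frac r2\sum_\alpha\mu(W_\alpha)(1-p_\alpha)+\frac12\sum_\alpha\frac{\mu(W_\alpha)}M\,p_\alpha\,Mr\ =\ \frac{Mr}2.
$$

This applies to the learner's output on a sample labeled by $g$, because that output is independent of $a$. The true sample differs from that sample with probability at most $2nMr^2$, and $R_a\le2Mr$ always holds.

For $n\le1/(16Mr^2)$, the expected robust error is therefore at least $Mr/4$. It follows that $\Pr(R>Mr/8)\ge1/15>0.05$. Finally, $Mr/8\ge\eta$ and $1/(16Mr^2)\ge\ell/(4096\eta^2)$. ∎

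## E Proof of Theorem 4.1

By Theorem 3.4, the upper bounds follow from bounds on $N$. By Lemma D.1, the lower bounds follow from balanced gadgets.

### E.1 Sparse objects

**Upper bound and splits.** Let $p=\sqrt2-1$, so that $2p+p^2=1$. Put each patch independently in $I$, in $I'$, or in neither, with probabilities $p$, $p$ and $p^2$. This split separates $(T,T')$ with probability

$$
p^{|T|+|T'|}\ge p^{2s}=(3+2\sqrt2)^{-s}.
$$

Suppose it separates two pairs $\alpha$ and $\beta$. A patch of $T_\alpha\cap T'_\beta$ then lies in neither $I'$ nor $I$, and hence lies in $U_\alpha\cap U_\beta$. So a split separates at most one pair of a set-pair system, which gives $N\le(3+2\sqrt2)^s$.

There are at most $(d+1)^{2s}$ mask pairs. By a union bound, $O(p^{-2s}s\log d)$ random splits separate all of them with positive probability. Adding the swapped splits gives the required list.

**Lower bound for all $\eta\le1/16$.** Take independent uniform bits $x_{i,b}$ for $i\in[K]$ and $b\in\{0,1\}$, and a nonempty set $U$ of other patches. The bits define walks: a walk in state $b$ at time $i$ moves to state $x_{i,b}$.

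Index the gadget by the sequences $\alpha=(b_1,\dots,b_{K+1})$ with $b_1=b_{K+1}=1$. Let $U_\alpha=U$, let $P_\alpha=\{(i,b_i):i\le K\}$, and let $P'_\alpha=\{(i,1-b_i):i\le K\}$. Let $W_\alpha$ be the whole space. Let $F_\alpha$ say that the walk from state 1 follows $\alpha$, and let $F'_\alpha$ say that the walk from state 0 follows the complement of $\alpha$.

The sets $A_\alpha$ are pairwise disjoint, as are the sets $B_\alpha$. On $A_\alpha\cap B_\beta$ the two walks end in different states, so they never meet. They are therefore complementary, and $\alpha=\beta$.

This is a balanced gadget with $M=2^{K-1}$ and $r_0=2^{-K}$. Take $K=s-1$ and $|U|=1$.

**Lower bound for small $\eta$.** Let $K=s-1$ and $1\le u\le K$. List all ordered partitions $(P_\alpha,U_\alpha,P'_\alpha)$ of a fixed set of $2K-u$ patches into parts of sizes $K-u$, $u$ and $K-u$.

If $T_\alpha\cap T'_\beta=U_\alpha\cap U_\beta$, then $P_\alpha\subseteq P_\beta$ and $P'_\beta\subseteq P'_\alpha$, which forces $\alpha=\beta$. So (2) holds. It still holds after adding one new patch to every $P_\alpha$ and another to every $P'_\alpha$. The masks now have $s$ patches.

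Apply D.2, giving color $\alpha'$ probability $r^{1/|P'_\alpha|}$. The second new patch makes the sets $B_\alpha$ disjoint, so the gadget is balanced. The term $u=0$ in (F4) is at most $4^K$. Hence the best choice of $u\ge1$ gives $M\ge\ell/2=\Omega(s^{-3/2}(3+2\sqrt2)^s)$.

### E.2 Boxes

**Upper bound and splits.** Write each box as $\bigcap_{i=1}^4H_i(t_i)$, where $H_i(t)$ is the half-plane bounding side $i$, increasing in $t\in[m]$. For a pair $(T,T')$, put $u_i=\min(t_i,t'_i)$ and $\Lambda=\{i:t_i\le t'_i\}$, and define

$$
H=\bigcap_{i\in\Lambda}H_i(u_i),\qquad H'=\bigcap_{i\notin\Lambda}H_i(u_i).
$$

Then $T\subseteq H$, $T'\subseteq H'$ and $H\cap H'=T\cap T'$. So the split $(H\setminus H',H'\setminus H)$ separates the pair. Ranging over all $\Lambda$ and $u$ gives a list of at most $16m^4$ splits that is closed under swapping.

Suppose two pairs $\alpha,\beta$ share $\Lambda,u_1,u_2,u_3$, and that $u_4^\alpha\le u_4^\beta$. Then $U_\alpha\subseteq U_\beta$. If $4\in\Lambda$, the pairs have the same $H'$, so $T_\alpha\cap T'_\beta\subseteq U_\alpha$. If $4\notin\Lambda$, they have the same $H$, so $T_\beta\cap T'_\alpha\subseteq U_\alpha$. Either case violates (2). Hence $N\le16m^3$.

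**Lower bound.** Let $L=\lfloor(m-1)/2\rfloor\ge2$, and use a subgrid with rows and columns indexed by $-L,\dots,L$. Each patch carries a mark with probability $1/L$, and an independent uniform counter in $\{0,\dots,L-1\}$.

Index the gadget by $\alpha=(i,j,i',j')\in\{0,\dots,L-2\}^4$ with $i+j=i'+j'$. Listing rows first, set

$$
T_\alpha=[-i',j']\times[-L,L],\qquad T'_\alpha=[-L,L]\times[-i,j].
$$

Define the events as follows.

- $W_\alpha$: there are no marks on $\{0\}\times[-i,j]$ or on $[-i',j']\times\{0\}$.
- $F_\alpha$: the patches $(0,-i-1)$ and $(0,j+1)$ are marked, and the counter at $(0,L)$ equals $i'$.
- $F'_\alpha$: the patches $(-i'-1,0)$ and $(j'+1,0)$ are marked, and the counter at $(L,0)$ equals $i$.

An image in $A_\alpha$ determines $i$ and $j$ through the marks nearest the center in row 0. It determines $i'$ through the counter, and then $j'$ through the sum. So the sets $A_\alpha$ are pairwise disjoint, and by symmetry so are the sets $B_\alpha$.

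Suppose an image lies in $A_\alpha\cap B_\beta$. Row 0 gives $i_\beta\le i_\alpha$ and $j_\beta\le j_\alpha$. Column 0 gives $i'_\alpha\le i'_\beta$ and $j'_\alpha\le j'_\beta$. Thus

$$
i_\beta+j_\beta\ \le\ i_\alpha+j_\alpha\ =\ i'_\alpha+j'_\alpha\ \le\ i'_\beta+j'_\beta\ =\ i_\beta+j_\beta.
$$

All four inequalities must be equalities, so $\alpha=\beta$. The gadget is balanced, with $r_0=L^{-3}$.

By Cauchy–Schwarz, there are at least $(L-1)^4/(2L-3)\ge L^3/16$ indices. Each has $\mu(W_\alpha)\ge(1-1/L)^{4L}\ge2^{-8}$. Hence $M\ge2^{-12}L^3=\Omega(d^{3/2})$ and $Mr_0/8\ge2^{-15}$.

### E.3 Convex objects

A nonempty convex mask is determined by its convex hull, which is a lattice polygon, a segment or a point. By (F3), both $N$ and $J$ are at most $|\mathcal M|^2=e^{O(d^{1/3})}$.

For the lower bound, (F3) gives a convex lattice polygon with more than $2K$ vertices, where $K=\Omega(d^{1/3})$. Place the bits $x_{i,b}$ of the walk gadget in E.1 on $2K$ of its vertices, and let $U$ consist of all its other grid points. Deleting extreme points from a convex set leaves it convex, so every mask of this gadget is convex. Lemma D.1 applies with $M=2^{K-1}$. ∎

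## F Proof of Theorem 3.5

Draw a clean image $x$, and suppose it has a mask $T$ and label $y$. Let $e$ be $x_T$ pasted onto $\omega$. By (1), $e$ has the same mask and label as $x$. For each fixed $T\in\mathcal M$, the event $T(x)=T$ depends only on $x_T$. Since $\mu$ is a product distribution, every event $E$ satisfies

$$
\Pr\big(T(x)\ne\bot,\ e\in E\big)=\mu\big(E\cap\{T(\cdot)\ne\bot\}\big). \tag{6}
$$

**Step 1. Sampling error.** Fix a split $(I,I')$ and a label $y'$, and hold $e$ fixed outside $I\cup I'$. Call a pattern on $I$ *$\delta$-stable for $y'$* if, with that pattern on $I$ and a fresh random pattern on $I'$, the classifier $g$ differs from $y'$ with probability at most $\delta$. Let $\rho_\delta(I,I',y')$ be the probability that a random pattern on $I$ is $\delta$-stable for $y'$.

The images $X^j$ and $\tilde X^l$ are independent of $e$. Apply Hoeffding's inequality with accuracy $\theta$ to each of the $t$ error frequencies over $l$. Apply it also to the frequencies of $\theta$-stable and $3\theta$-stable patterns among the $X^j_I$. Except with probability $2Jk(t+2)\exp(-2t\theta^2)\le\theta$, all listed splits and all labels satisfy

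$$
\rho_\theta(I,I',y')>10\theta\ \Longrightarrow\ (I,I')\text{ supports }y'\text{ at }e\ \Longrightarrow\ \rho_{3\theta}(I,I',y')>6\theta. \tag{7}
$$

**Step 2. The true explanation is accepted.** Fix a listed split. Suppose that $T\cap I'=\emptyset$ and $\rho_\theta(I,I',y)\le10\theta$. There are two cases.

- The pattern $e_I$ is not $\theta$-stable for $y$. Resampling $I'$ preserves the true label, so the conditional error of $g$, given $e$ outside $I'$, exceeds $\theta$. By (6) and Markov's inequality, this has probability at most $\varepsilon/\theta$.
- The pattern $e_I$ is $\theta$-stable for $y$. Given $e$ outside $I\cup I'$, it then lies in one of at most $k$ sets, each of probability at most $10\theta$. By (6), this has probability at most $10k\theta$.

Take a union bound over the $J$ splits, and add the failure probability from Step 1. Outside an event of probability

$$
\theta+J\Big(\frac\varepsilon\theta+10k\theta\Big)\ \le\ J\Big(\frac\varepsilon\theta+11k\theta\Big)\ \le\ 7J\sqrt{k\varepsilon},
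$$

implication (7) holds and $(T,y)$ is accepted at every $z\in[x_T]$. Here we use that acceptance of $(T,y)$ depends on $z$ only through $z_T$.

**Step 3. No other label is accepted.** Work outside this exceptional event. Suppose $(T',y')$ with $y'\ne y$ is accepted at some $z\in[x_T]$. Let $e'$ be $z_{T'}$ pasted onto $\omega$, and choose a listed split $(I,I')$ that separates $(T,T')$.

Then $T\cap I'=T'\cap I=\emptyset$. So $(I,I')$ supports $y$ at $e$, and $(I',I)$ supports $y'$ at $e'$. Outside $I\cup I'$ the images $e$ and $e'$ coincide: both equal $x$ on $T\cap T'$ and $\omega$ elsewhere. Support depends only on that part of the image, so $(I',I)$ also supports $y'$ at $e$.

By (7), both $\rho=\rho_{3\theta}(I,I',y)$ and $\rho'=\rho_{3\theta}(I',I,y')$ exceed $6\theta$. The product of the two sets of stable patterns has probability $\rho\rho'$. At each of its points, $g$ differs from $y$ or from $y'$. Hence

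$$
\rho\rho'\le3\theta\rho+3\theta\rho'<\rho\rho',
$$

a contradiction. Thus $h(z)=y$ for every $z\in[x_T]$, and so $\mathbb E R_a(h)\le7J\sqrt{k\varepsilon}$. Each combination of a mask and a split uses $t^2$ calls to $g$, which gives the stated count. ∎
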